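# NEAREST NEIGHBOR CLASSIFICATION WITH NONMINIMAL SOLUTIONS OF UNDERSAMPLED UNCORRELATED LINEAR DISCRIMINANT ANALYSIS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solutions of the uncorrelated linear discriminant analysis (ULDA) problem can be used with the nearest neighbor (1-NN) rule. For $n$ affinely independent points in $k$ classes, a solution has $k-1+r$ columns, where $0\le r\le n-k$. Three results are proved. (i) The solutions for which 1-NN reproduces maximum likelihood classification on every test point are characterized. They exist exactly when $r\le n_{\min}-2$, or when $r=n_{\min}-1$ and the smallest class size $n_{\min}$ divides all class sizes. (ii) For a fixed number of Gaussian classes with comparable sizes and a common covariance, and any solution selected from the centroids and scatter matrices, the 1-NN label obeys an explicit softmax law as $r\to\infty$. Suppose also that the covariance has bounded condition number, the data dimension is at least $2n$, and the columns lie in the range of the total scatter matrix. Then, for well separated classes and $r<n-k$, the error tends to zero if and only if $r=o(\log n)$. When $r$ and $n-k-r$ both grow faster than $\log n$, the label becomes a random guess, however distant the classes are. (iii) For a growing number of such Gaussian classes of equal size, the number of classes needed to classify a class centroid correctly in every reduced dimension has a sharp threshold at $\frac{2-\sqrt2}{4}\sqrt{n\log n}$. The solutions in (i) are computed by two QR factorizations.

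**Key words.** uncorrelated linear discriminant analysis, nearest neighbor rule, random projection, extreme values, QR factorization

**AMS subject classifications.** 15A09, 15B52, 60G70, 62H30, 68T10

## 1. Introduction

Uncorrelated linear discriminant analysis (ULDA) reduces labeled data to features that are uncorrelated and have maximal between-class scatter. It was introduced in [11] and extended to undersampled data in [9]. Its optimization problem has many solutions, with different numbers of columns. Chu, Goh, and Hung [6] parameterized all of them. By their Theorem 7, every solution with columns in the range of the total scatter matrix gives the same nearest centroid classifier, namely maximum likelihood classification. For that classifier, additional columns cost nothing.

The accuracies reported in [6], however, are those of the nearest neighbor (1-NN) rule. In Table 6 of that paper, up to 30 random columns are appended to the minimal solution, and the accuracy falls by at most 2.8 percentage points. This suggests a question. *Which solutions preserve 1-NN classification, and how many additional columns can they have?*

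We know of no earlier answer. Sparse ULDA [5] selects among solutions of minimum dimension only. It was observed experimentally in [3] that maximizers of one LDA criterion can have different 1-NN accuracies. The splitting of whitened data into class-mean and within-class coordinates appears in [8] and, recently, in [1]. The fact that undersampled data can be projected onto an affine image of any configuration is in [4]. These works do not give the law of the 1-NN label. The mechanism found below is related to hubness [7], in which points near the center of a cloud are nearest to many queries.

The answer depends on what is used to select the solution.

(i) If individual training points may be used, maximum likelihood classification can be preserved exactly with almost as many additional columns as there are points in the smallest class. For affinely independent data we find all such solutions and all their dimensions (Theorems 2 and 3).

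(ii) If only the centroids and scatter matrices are used, the tolerance is logarithmic. For a fixed number of Gaussian classes we find the limit law of the 1-NN label for every selection rule of this kind (Theorem 6). Under the assumptions listed in the abstract, this gives the threshold $r\asymp\log n$ and a collapse to random guessing (Corollary 7).

(iii) For many Gaussian classes of equal size, we locate the collapse with its exact constant (Theorem 8).

The probabilistic part concerns extremes of quadratic forms in the columns of a Haar orthogonal matrix. The comparison of projected simplices with Gaussian samples goes back to [13]. The closest limit theorem is that of Erdős and McKenna [2], who treat general forms of rank much smaller than the square root of the dimension. Lemma 5 treats projections of every diverging rank, with an arbitrary linear term. Its proof uses exponential tilting as in [15]. The passage from Gumbel variables to softmax probabilities is classical [14].

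## 2. Uncorrelated LDA

Let $A=[a_1\ \cdots\ a_n]\in\mathbf R^{m\times n}$. Its column indices are divided into $k\ge2$ classes $\mathcal N_j$ of sizes $n_j$, with centroids $c^{(j)}$ and global centroid $c$. Put $H_t=[a_1-c\ \cdots\ a_n-c]$ and $N=n-k$.

Let $\mathcal R_b\subset\mathbf R^n$ consist of the vectors that are constant on each class and have total sum zero. Let $\mathcal R_w$ consist of the vectors that sum to zero on each class. Fix orthonormal bases $Y\in\mathbf R^{n\times(k-1)}$ and $W\in\mathbf R^{n\times N}$ of these two spaces. The scatter matrices are
$$S_b=H_tYY^TH_t^T,\qquad S_w=H_tWW^TH_t^T,\qquad S_t=H_tH_t^T.$$
A *solution* is a maximizer, with any number of columns, of
$$\max_{G^TS_tG=I}\operatorname{Trace}(G^TS_bG).\tag{1}$$
Throughout the paper the points are affinely independent, that is,
$$\operatorname{rank}(S_t)=n-1.\tag{2}$$
This holds for almost all undersampled data. Under (2), the parameterization in [6, Theorem 4] takes the following form.

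**Lemma 1** (see [6]). *A matrix $G$ is a solution if and only if*
$$G=[G_1\ \ G_2]Z,\qquad H_t^TG_1=Y,\qquad H_t^TG_2=U,\tag{3}$$
*where $Z$ is orthogonal and $U\in\mathbf R^{n\times r}$, $0\le r\le N$, has orthonormal columns in $\mathcal R_w$. Every such $U$ occurs.*

*Proof.* By (2), $F=H_t^TG$ ranges over all matrices with columns in $\mathcal R_b\oplus\mathcal R_w$. The constraint is $F^TF=I$. The objective is $\|Y^TF\|_F^2\le k-1$, with equality exactly when $\mathcal R_b\subset\operatorname{range}(F)$. ∎

Let $u_i^T$ be the $i$th row of $U$. For a test point $h\in\mathbf R^m$, put
$$d_j=\|G_1^T(h-c^{(j)})\|^2,\qquad z=G_2^T(h-c).$$
For $i\in\mathcal N_j$, (3) gives $G_1^Ta_i=G_1^Tc^{(j)}$ and $G_2^Tc^{(j)}=G_2^Tc$. Hence
$$\|G^T(h-a_i)\|^2=d_j+\|z-u_i\|^2,\qquad i\in\mathcal N_j.\tag{4}$$
Since $YY^T$ is the projection onto $\mathcal R_b$, we also have
$$\|G_1^T(c^{(j)}-c^{(j')})\|^2=1/n_j+1/n_{j'},\qquad j\ne j'.\tag{5}$$

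Let $\mathrm{NN}(h)$ be the set of classes containing an index that minimizes (4), and let $\hat\jmath$ be any element of it. Following [6], [9], maximum likelihood classification is
$$\mathrm{ML}(h)=\arg\min_j\,(h-c^{(j)})^TS_t^{+}(h-c^{(j)}),$$
where $+$ denotes the Moore–Penrose inverse. Let $G_0=(H_t^T)^+Y$, the minimal solution of [6], and let $G'=(H_t^T)^+W$. Then $S_t^+=G_0G_0^T+G'G'^T$, and $G'^Tc^{(j)}$ does not depend on $j$. Thus
$$\mathrm{ML}(h)=\arg\min_j\|G_0^T(h-c^{(j)})\|.\tag{6}$$
Note that $G_0=S_tS_t^+G_1$ for every solution.

## 3. New results

We begin with the 1-NN counterpart of [6, Theorem 7]. Let $\mathcal U_j=\{u_i:i\in\mathcal N_j\}$, regarded as a set without multiplicities.

**Theorem 2.** *For a solution (3), the following are equivalent:*

(i) *$\mathrm{NN}(h)=\mathrm{ML}(h)$ for all $h$.*

(ii) *$\mathrm{NN}(h)\cap\mathrm{ML}(h)\neq\emptyset$ for all $h$.*

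(iii) *$G_1=G_0$ and $\mathcal U_1=\cdots=\mathcal U_k$.*

*Proof.* By (4) and (6), (iii) implies (i), which implies (ii).

Assume (ii), and let $j\in\mathrm{ML}(h)$. By (5) and (6), $\mathrm{ML}(h+t(c^{(j)}-h))=\{j\}$ for $0<t\le1$. Letting $t\to0$ shows that $j\in\mathrm{NN}(h)$. Hence $\mathrm{ML}(h)\subset\mathrm{NN}(h)$ for all $h$.

The $k$ points $y_j=G_1^T(c^{(j)}-c)=G_0^T(c^{(j)}-c)$ span $\mathbf R^{k-1}$ and have weighted mean zero. They are therefore affinely independent, and exactly one point $y_*$ is equidistant from them. Since $G^TS_tG=I$, for each $z\in\mathbf R^r$ there is an $h_0\in\operatorname{range}(S_t)$ with $G_1^Th_0=y_*$ and $G_2^Th_0=z$. All classes belong to $\mathrm{ML}(c+h_0)$, and hence to $\mathrm{NN}(c+h_0)$. By (4), the distance from $z$ to $\mathcal U_j$ does not depend on $j$. As $z$ is arbitrary, the sets $\mathcal U_j$ coincide.

Now let $S_th_1=0$. All classes still belong to $\mathrm{ML}(c+h_0+h_1)$, and hence to $\mathrm{NN}(c+h_0+h_1)$. Since the sets $\mathcal U_j$ coincide, $y_*+G_1^Th_1$ is equidistant from the $y_j$. Thus $G_1^Th_1=0$, which gives $G_1=G_0$. ∎

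**Theorem 3.** *Let $p=\min_j n_j$. A solution with $k-1+r$ columns satisfying the conditions of Theorem 2 exists if and only if $r\le p-2$, or $r=p-1$ and $p$ divides every $n_j$.*

*Proof. Necessity.* The common set $\mathcal U_j$ has $t\le p$ elements and spans $\mathbf R^r$. Its linear relations form a space of dimension $t-r$. The vector of multiplicities in each class is a nonzero relation, because the $u_i$ sum to zero on that class. Hence $r\le t-1\le p-1$.

If $r=p-1$, then $t=p$ and the relations form a line. A smallest class shows that this line contains $(1,\dots,1)$. So the multiplicities within each class are equal, and $p$ divides every $n_j$.

*Sufficiency.* The case $r=0$ is immediate. Otherwise, give each training point a tag in $\{1,\dots,p\}$. If $p$ divides every $n_j$, use each tag $n_j/p$ times in class $j$. If not, use each of the tags $2,\dots,p$ once in every class, and give the remaining points tag 1.

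Define $F\in\mathbf R^{n\times r}$ as follows. Column $t$ equals $1$ on points with tag $p$, equals $-1$ on points with tag $p-t$, and vanishes elsewhere. Under the stated condition, these columns are independent and lie in $\mathcal R_w$. All classes have the same set of rows of $F$. Orthonormalizing the columns preserves this property and yields the required $U$. ∎

This construction uses individual training points. In contrast, problem (1), the trace ratio, and norms of $G$ involve the data only through the scatter matrices. We next study all selection rules with the latter property.

From now on, the $a_i$ are independent, with $a_i\sim\mathrm N(\mu_j,\Sigma)$ for $i\in\mathcal N_j$. We assume that $\Sigma$ is positive definite and $m\ge n-1$, so that (2) holds almost surely. All parameters may vary with $n$.

Let $\mathcal F$ be generated by the centroids, $S_w$, and an arbitrary random element independent of $A$. A solution with a prescribed number of columns is *scatter-based* if it is $\mathcal F$-measurable. Examples are the solutions of least Frobenius, nuclear, or entrywise $\ell_1$ norm in that dimension, with ties broken using only $\mathcal F$. The test point $h$ is also taken to be $\mathcal F$-measurable. It may be a fresh observation or a class centroid.

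**Lemma 4.** *For a scatter-based solution, $G_1$, $G_2$, $d_j$, and $z$ can be taken $\mathcal F$-measurable. Given $\mathcal F$, the matrix $U^T$ has the law of $JOW^T$, where $J=[I_r\ \ 0]$ and $O$ is a Haar orthogonal matrix of order $N$.*

*Proof.* The first $k-1$ rows of $Z$ form $(AY)^TG$, and $AY$ is a function of the centroids. Completing these rows measurably gives the first claim.

The columns of $AW$ are independent $\mathrm N(0,\Sigma)$ vectors, independent of the centroids. Replacing $AW$ by $AWO_1$, for a fixed orthogonal $O_1$, preserves the joint law and fixes all generators of $\mathcal F$. It replaces $W^TU=(AW)^TG_2$ by $O_1^TW^TU$. The conditional law of this orthonormal frame is therefore uniform. ∎

Introduce
$$\theta=r/N,\qquad \nu=r(N-r)/N,\qquad \zeta=\sqrt n\,z,\qquad \rho=\|\zeta\|^2,\qquad \delta_j=n(d_j-\theta/n_j).$$
Let $Q=J^TJ-\theta I$, which has trace zero, and put
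$$\varphi(g)=g^TQg-2\zeta^TJg,\qquad g\in\mathbf R^N.$$
Let $v_i^T$ be the $i$th row of $\sqrt{n/N}\,W$. By Lemma 4 and (4), given $\mathcal F$ we may write
$$n\|G^T(h-a_i)\|^2=\rho+n\theta+\delta_j+X_i,\qquad X_i=\varphi(\sqrt N\,Ov_i),\qquad i\in\mathcal N_j.\tag{7}$$
Vectors $v_i$ from different classes are orthogonal, while
$$v_i^Tv_{i'}=\frac nN\Big(\mathbf 1_{i=i'}-\frac1{n_j}\Big),\qquad i,i'\in\mathcal N_j.\tag{8}$$

For $1\le r<N$ and $0\le t<1/(2\theta)$, define
$$\alpha=\frac1{1+2(1-\theta)t},\qquad \beta=\frac1{1-2\theta t},\qquad \psi(x)=x-1-\log x,$$
$$\Phi(t)=\frac r2\,\psi(\alpha)+\frac{N-r}2\,\psi(\beta)+2\rho t^2\alpha^2.\tag{9}$$
For $r=N$ and $\rho>0$, we omit all terms containing $\beta$ and allow every $t\ge0$. For a standard Gaussian $g$, direct integration gives
$$\Lambda(t):=\log\mathbb E\,e^{-t\varphi(g)}=\frac r2\log\alpha+\frac{N-r}2\log\beta+2\rho t^2\alpha .$$
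Consequently,
$$\Phi=t\Lambda'-\Lambda,\qquad \Phi'=t\Lambda'',\qquad \Lambda''=2r(1-\theta)^2\alpha^2+2(N-r)\theta^2\beta^2+4\rho\alpha^3.\tag{10}$$
Thus $\Phi$ increases from $0$ to $\infty$. The variable $\varphi(g)$ has mean zero and variance $\sigma^2=\Lambda''(0)=2\nu+4\rho$.

**Lemma 5.** *Fix $0<\varepsilon\le1/2$. Let $n\to\infty$, $n/2\le N\le n$, and $r\to\infty$ with $r\le N$. Let $\zeta$ be deterministic, and nonzero if $r=N$. Take $M$ vectors $v_i$, where $n^\varepsilon\le M\le n$, whose Gram matrix differs entrywise from $I$ by $O(n^{-\varepsilon})$. Define $\tau$ by $\Phi(\tau)=\log M$. Then there are numbers*
$$x_M=-\Lambda'(\tau)+\frac{\log\big(\tau\sqrt{\Lambda''(\tau)}\big)+O(1)}{\tau}\tag{11}$$
*with the following property. For a fixed number of disjoint sets $I_j$ of these indices, with $|I_j|/M\to\pi_j>0$, and for all real $w_j$,*
$$\mathbb P\Big(\min_{i\in I_j}X_i>x_M+\frac{w_j}\tau\ \text{ for all }j\Big)\to\exp\Big(-\sum_j\pi_je^{w_j}\Big).\tag{12}$$

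*Proof.* We use four arguments. Argument 1 bounds $\tau$, and Argument 2 controls a tilted density. Argument 3 gives the lower tail of $\varphi(g)$. Argument 4 transfers it to the dependent variables $X_i$. Throughout, $\alpha$ and $\beta$ are evaluated at $\tau$.

*Argument 1.* We have $\psi(\alpha)\ge(1-\alpha)^2/2$ and $\psi(\beta)\ge(\beta-1)^2/(2\beta^2)$. Hence
$$\tau^2\sigma^2=\frac r2\Big(\frac{1-\alpha}\alpha\Big)^2+\frac{N-r}2\Big(\frac{\beta-1}\beta\Big)^2+4\rho\tau^2\le\frac{2\log M}{\alpha^2}.$$
Since also $r\psi(\alpha)\le2\log M$, we obtain
$$1/\alpha\le e\,n^{2/r},\qquad \tau\sigma\le e\,n^{2/r}\sqrt{2\log n}=n^{o(1)}.\tag{13}$$

Put $\kappa=\tau\sqrt{\Lambda''(\tau)}$, so that
$$\kappa^2=\frac r2(1-\alpha)^2+\frac{N-r}2(\beta-1)^2+4\rho\tau^2\alpha^3.$$
Suppose that $\kappa$ is bounded along a subsequence. Then $\alpha\to1$, so eventually $\psi(\alpha)\le(1-\alpha)^2$ and $\alpha\ge1/2$. Together with $\psi(\beta)\le(\beta-1)^2/2$, this gives $\log M\le\kappa^2$, a contradiction. Thus $\kappa\to\infty$.

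*Argument 2.* Tilt the law of $g$ by $e^{-\tau\varphi(g)-\Lambda(\tau)}$. The coordinates remain independent Gaussians. The first $r$ have variance $\alpha$, and the others are centered with variance $\beta$. Under this law,
$$V=\frac{\varphi(g)+\Lambda'(\tau)}{\sqrt{\Lambda''(\tau)}}\ \overset d=\ \lambda V_1-\sqrt{1-\lambda^2}\,V_2,\qquad 0<\lambda\le1.$$
Here $V_1$ and $V_2$ are independent, $V_2$ is a standardized $\chi^2_{N-r}$ variable (absent if $r=N$), and
$$V_1=\gamma_1\sum_{i=1}^r(\xi_i^2-1)+\gamma_2\xi_1,\qquad 2r\gamma_1^2+\gamma_2^2=1,$$
with independent standard Gaussians $\xi_i$. For $r\ge8$,
$$|\mathbb Ee^{itV_1}|=(1+4\gamma_1^2t^2)^{-r/4}\exp\Big(-\frac{\gamma_2^2t^2}{2(1+4\gamma_1^2t^2)}\Big)\le(1+t^2/4)^{-2}.$$
Indeed, the reciprocal of the square root of the middle expression is at least
$$\Big(1+\frac{r\gamma_1^2t^2}2\Big)\Big(1+\frac{\gamma_2^2t^2}{4(1+4\gamma_1^2t^2)}\Big)\ge1+\frac{t^2}4 .$$
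By Fourier inversion, the density $f_1$ of $V_1$ is Lipschitz with an absolute constant $K$. The fourth moment of $V_1$ is bounded, so $f_1(x)^2/(2K)\le\mathbb P(|V_1|\ge|x|)=O(x^{-4})$. Thus $f_1(x)=O(x^{-2})$ uniformly. Moreover, $V_1$ tends in law to a standard Gaussian, because $\gamma_1\to0$.

Let $f$ be the density of $V$. We claim that every subsequence has a further subsequence along which $f$ converges uniformly on $[-1/4,1/4]$ to a positive continuous function. We may assume that $\lambda$ converges, that $V_2$ converges in law, and that $N-r$ is constant or tends to infinity.

- If $\lim\lambda>0$, the Fourier bound gives uniform convergence to the convolution of a Gaussian density with a probability measure.
- If $\lambda\to0$ and $N-r\to\infty$, the same argument applies with $V_2$ in place of $V_1$.
- Suppose that $\lambda\to0$ and $N-r$ is constant. The density of $-\sqrt{1-\lambda^2}\,V_2$ converges uniformly on $[-1/2,1/2]$ to a positive continuous function, since the support of $V_2$ starts at or below $-1/\sqrt2$. Also $\lambda V_1\to0$ in probability. The event $|\lambda V_1|>1/4$ contributes at most $\sup_{|x|>1/4}f_1(x/\lambda)/\lambda=O(\lambda)$ to $f$.

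This proves the claim. In particular, $\log f(0)=O(1)$.

*Argument 3.* Undoing the tilt gives
$$M\,\mathbb P\big(\varphi(g)\le-\Lambda'(\tau)+y/\tau\big)=\frac1\kappa\int_{-\infty}^ye^uf(u/\kappa)\,du.$$
Take $y=w+\log(\kappa/f(0))$ with $w$ fixed. The range $u<-\kappa/4$ contributes at most $e^{-\kappa/4}$. On the remaining range, substitute $u=y+t$ and apply Argument 2 and dominated convergence. With $x_M=-\Lambda'(\tau)+\tau^{-1}\log(\kappa/f(0))$, the result is
$$M\,\mathbb P\big(\varphi(g)\le x_M+w/\tau\big)\to e^w.\tag{14}$$

*Argument 4.* Fix $p$, and take distinct indices $i_1,\dots,i_p$ whose vectors have Gram matrix $C$. Let $\Gamma=[g_1\ \cdots\ g_p]$ be an $N\times p$ standard Gaussian matrix. Then
$$\sqrt N\,O[v_{i_1}\ \cdots\ v_{i_p}]\ \overset d=\ \Gamma(\Gamma^T\Gamma/N)^{-1/2}C^{1/2}=:\Gamma(I+\Delta).$$
The entries of $\Gamma^TQ\Gamma$ and $\Gamma^TJ^T\zeta$ are centered, because $Q$ has trace zero, and have variance at most $\sigma^2$. The entries of $\Gamma^T\Gamma/N-I$ are centered with variance at most $2/N$.

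For a polynomial of degree at most two in Gaussian variables, the $L^s$ norm is at most a constant, depending only on $s$, times the $L^2$ norm [12]. By Markov's inequality, outside an event of probability $O(n^{-p-1})$, each of the entries above is at most $n^{\varepsilon/4}$ times its standard deviation in modulus. In that case $\|\Delta\|=O(n^{-3\varepsilon/4})$, and expanding $\varphi$ gives
$$\max_{t\le p}|X_{i_t}-\varphi(g_t)|=O(\sigma n^{-\varepsilon/2}).\tag{15}$$
This coupling does not use $r\to\infty$. By (13), its error is $o(1/\tau)$. The $g_t$ are independent, so (14) gives, uniformly in the indices,
$$\mathbb P\big(X_{i_t}\le x_M+w_t/\tau,\ t=1,\dots,p\big)=(1+o(1))M^{-p}e^{w_1+\cdots+w_p}.$$
Hence the mixed factorial moments of the counts $\#\{i\in I_j:X_i\le x_M+w_j/\tau\}$ converge to those of independent Poisson variables with means $\pi_je^{w_j}$. The counts therefore converge jointly in law, and (12) follows. ∎

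We can now describe the 1-NN label. No further condition is placed on the means, the covariance, or the test point.

**Theorem 6.** *Fix $k$ and $\eta>0$. Let $n_j\ge\eta n$ for all $j$, and let $r=r(n)\to\infty$. Define $\tau$ by $\Phi(\tau)=\log n$. There are numbers $\varepsilon_n\to0$, depending only on $k$, $\eta$, and the sequence $r(n)$, such that every scatter-based solution satisfies*
$$\max_j\left|\mathbb P(\hat\jmath=j\mid\mathcal F)-\frac{n_je^{-\tau\delta_j}}{\sum_{t=1}^kn_te^{-\tau\delta_t}}\right|\le\varepsilon_n\tag{16}$$
*almost surely. For $r=N$ the assertion is restricted to the event $z\ne0$.*

*Proof.* By (7), it suffices to prove that the difference tends to zero along every deterministic sequence of parameters $n_j,\delta_j,\zeta$. Passing to a subsequence, assume that $n_j/n\to\pi_j>0$ and $\tau(\delta_j-\min_t\delta_t)\to b_j\in[0,\infty]$. At least one $b_j$ is zero.

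By (8), Lemma 5 applies with $M=n$ and $I_j=\mathcal N_j$. The variables $\exp(\tau(\min_{\mathcal N_j}X_i-x_n))$ converge jointly to independent exponential variables $E_j$ with rates $\pi_j$. The minimizer of $e^{b_j}E_j$ is almost surely unique, and it equals $j$ with probability $\pi_je^{-b_j}/\sum_t\pi_te^{-b_t}$. By (7), this is the limit of both terms in (16). ∎

The probability in (16) averages over training sets with the same centroids and scatter matrices. Once $G_1=G_0$ and $r$ are fixed, the selection rule affects the softmax law only through $\rho$. By (9), increasing $\rho$ can only decrease $\tau$.

Let $h\sim\mathrm N(\mu_1,\Sigma)$ now be independent of $A$ and $G$. We call the classes *well separated* if $\sqrt n\,G_0^T(h-c^{(1)})\to0$ in probability. By (5), the error of the minimal solution then tends to zero.

This condition holds whenever affinely independent means are multiplied by a sufficiently fast growing factor. To see this, let $P$ project onto the null space of $S_w$, so that $G_0=((PAY)^T)^+$. Scaling the means changes neither $P$ nor $h-c^{(1)}$. Since $P\,\mathbb E(A)Y$ has full column rank almost surely, $G_0\to0$ as the factor grows with $n$ fixed.

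**Corollary 7.** *Fix $k$ and $\eta>0$. Let $n_j\ge\eta n$ and $m\ge2n$, and let $\Sigma$ have bounded condition number. Let $G$ be scatter-based, with columns in $\operatorname{range}(S_t)$, and let $h$ be as above. The following hold for arbitrary means.*

(i) *If $r=o(\log n)$, then $n(d_{\hat\jmath}-\min_jd_j)\to0$ in probability.*

(ii) *If $\liminf r/\log n>0$ and $r<N$, then $\liminf\mathbb P(\hat\jmath=j)>0$ for every $j$.*

(iii) *If $\min(r,N-r)/\log n\to\infty$, then $\mathbb P(\hat\jmath=j)-n_j/n\to0$ for every $j$.*

(iv) *If $r=N$, the class sizes are equal, and $m\log n/n^2\to\infty$, then the conclusion of (i) holds.*

*In particular, for well separated classes and $r<N$, the error $\mathbb P(\hat\jmath\ne1)$ tends to zero if and only if $r=o(\log n)$.*

*Proof.* Rescale so that $I\preceq\Sigma\preceq CI$. The least singular value of an $a\times b$ standard Gaussian matrix, $a\ge b$, is at least $\sqrt a-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$ [10, Theorem II.13]. Projecting onto an $(m-k)$-dimensional space orthogonal to the means shows that $\sigma_{\min}(A)\ge\sqrt m/4$ with probability tending to one. On that event $G=(H_t^T)^+[Y\ \ U]Z$ has norm at most $4/\sqrt m$.

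Write $h-c^{(1)}=(h-\mu_1)+(\mu_1-c^{(1)})$. The first term is independent of $G_1$ and $G_2$, and the second has squared norm $O_P(m/n)$. Together with (5), this gives
$$\max_j nd_j=O_P(1),\qquad \rho=O_P(1+rn/m).\tag{17}$$
In particular, the $\delta_j$ are bounded in probability.

For (ii), if $\theta\ge1/2$, then $\tau<1/(2\theta)\le1$. Otherwise $1+\tau\le1/\alpha\le en^{2/r}$ by (13). So $\tau$ is bounded, and (16) gives the claim.

For (iii), we have $\sigma^2\ge2\nu\ge\min(r,N-r)$. Thus (13) gives $\tau\to0$, and (16) applies again.

For (iv), we have $\rho>0$ almost surely, and $\tau=\sqrt{\log n/(2\rho)}\to\infty$ in probability by (17). Since $\delta_j=nd_j-k$, the claim follows from (16).

For (i), by passing to subsequences we may assume that $r\to\infty$ or that $r$ is constant. In the first case, (9) and (17) give $\Phi(t)=o_P(\log n)$ for each fixed $t$. Hence $\tau\to\infty$ in probability. Since $\delta_j=nd_j+o(1)$, the claim follows from (16).

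The case $r=0$ is immediate. For constant $r\ge1$, given $\mathcal F$ the matrix $U$ has the law of $\Gamma_w(\Gamma_w^T\Gamma_w)^{-1/2}$, where $\Gamma_w$ is an $n\times r$ standard Gaussian matrix with its class means subtracted. These means tend to zero, $\Gamma_w^T\Gamma_w/n\to I$, and the rows in each class become dense in every bounded set, all in probability. Since $\zeta$ is bounded in probability, $\min_{i\in\mathcal N_j}\|\zeta-\sqrt n\,u_i\|\to0$ in probability for each $j$. Now use (4).

For well separated classes, $nd_1\to0$ and $nd_j\ge2-o_P(1)$ for $j\ne1$. The last assertion follows from (i), and from (ii) applied along a subsequence. ∎

We finally let the number of classes grow.

**Theorem 8.** *Let all classes have size $s=n/k\ge2$, let $k\to\infty$, and let $G$ be scatter-based.*

(i) *Suppose that $\nu/\log n\to\infty$, fix $\varepsilon>0$, and put*
$$\Theta=2\sqrt{\nu+2\rho}\,\big(\sqrt{\log n}-\sqrt{\log s}\big).$$
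*Then $\mathbb P(\hat\jmath=1\mid\mathcal F)\to1$ uniformly on the event $\min_{j\ne1}n(d_j-d_1)\ge(1+\varepsilon)\Theta$. It tends to zero uniformly on the event $\max_{j\ne1}n(d_j-d_1)\le(1-\varepsilon)\Theta$.*

(ii) *Let $h=c^{(1)}$ and $C_*=(2-\sqrt2)/4$. If $\liminf k/\sqrt{n\log n}>C_*$, then $\mathbb P(\hat\jmath=1)\to1$ for every sequence $r$. If $\limsup k/\sqrt{n\log n}<C_*$, then $\mathbb P(\hat\jmath=1)\to0$ for $r=\lfloor N/2\rfloor$.*

*Proof.* (i) By (7), it suffices to show, for deterministic parameter sequences, that
$$\min_{i\in\mathcal N_1}X_i-\min_{i\notin\mathcal N_1}X_i=(1+o_P(1))\Theta.\tag{18}$$
Note that $\Theta=\sigma(\sqrt{2\log n}-\sqrt{2\log s})\asymp\sigma\log k/\sqrt{\log n}$.

For $0\le t\le3\sqrt{\log n}/\sigma=o(1)$, (10) gives $\Lambda''(t)\sim\sigma^2$ uniformly. Let $\tau(L)=\Phi^{-1}(L)$ and $B(L)=\Lambda'(\tau(L))$, so that $B(0)=0$. Uniformly for $0<L\le\log n$,
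$$\tau(L)\sim\sqrt{2L}/\sigma,\qquad B'(L)=1/\tau(L)\sim\sigma/\sqrt{2L}.\tag{19}$$
If Lemma 5 applies to a set of $e^L$ indices, then the minimum of $X_i$ over that set is
$$-B(L)+\frac{\frac12\log\log n+O_P(1)}{\tau(L)}.\tag{20}$$
By (8), the $v_i$ are unit vectors, with inner products $0$ or $-1/(s-1)$. Passing to subsequences leaves two cases.

Suppose that $s\ge n^a$ for a fixed $a>0$. Apply (20) with $L_1=\log s$ and $L_2=\log(n-s)$. By (19), $B(L_2)-B(L_1)\sim\Theta$. The terms $O_P(1)/\tau(L_i)$ are $o_P(\Theta)$, because $k\to\infty$. On $[L_1,L_2]$, the derivative of $1/\tau(L)$ has modulus $1/(\tau^3\Lambda'')=O(\sigma(\log n)^{-3/2})$. The two terms containing $\log\log n$ therefore differ by $O(\Theta\log\log n/\log n)$. This proves (18).

Suppose instead that $s=n^{o(1)}$, so that $\Theta\sim\sigma\sqrt{2\log n}$. Chernoff's bound and the coupling (15) with $p=1$ give, for fixed $0<a\le2$,
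$$\mathbb P\big(X_i\le-a\sigma\sqrt{2\log n}\big)\le n^{-a^2+o(1)}+O(n^{-2}).$$
By a union bound, the two minima in (18) are at least $-o_P(\Theta)$ and $-(1+o_P(1))\Theta$, respectively. The first is at most a single $X_i$, which is $O_P(\sigma)$. For the second, choose one index from each of the other $k-1=n^{1-o(1)}$ classes. Their vectors are orthonormal, so (20) gives the matching upper bound. This proves (18) again.

(ii) Here $\rho=0$, and $n(d_j-d_1)=2k$ for $j\ne1$ by (5). Since $\nu\le n/4$,
$$\frac\Theta{2k}\le R:=\frac{\sqrt n\,\big(\sqrt{\log n}-\sqrt{\log(n/k)}\big)}{2k},$$
with asymptotic equality for $r=\lfloor N/2\rfloor$. We have $R\to\infty$ if $k\le\sqrt n/\log n$, and $R\to0$ if $k\ge\sqrt n\log n$. Between these bounds, $R\sim C_*\sqrt{n\log n}/k$.

Part (i) now proves both assertions, except for the first along subsequences with $\nu=O(\log n)$. There, (15) and the moment bound of Argument 4 give $\max_i|X_i|\le\sigma n^{1/4}=o(k)$ with probability tending to one. The assertion follows from (7). ∎

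To summarize, consider well separated classes under the assumptions of Corollary 7. Theorem 3 gives solutions with $n_{\min}-2\asymp n$ additional columns and vanishing 1-NN error. Every scatter-based solution of that dimension with columns in $\operatorname{range}(S_t)$ is asymptotically a random guess. The two kinds of solution have the same reduced scatter matrices, up to an orthogonal change of coordinates, and the same nearest centroid classifier.

## 4. Algorithm and numerical values

### 4.1. A ULDA algorithm that preserves 1-NN classification

The proof of Theorem 3 is constructive.

**Algorithm 1.**

Input: labeled data $A$ satisfying (2), and an integer $r\ge1$ allowed by Theorem 3.

Output: a solution $G$ with $k-1+r$ columns and $\mathrm{NN}(h)=\mathrm{ML}(h)$ for all $h$.

1. Assign tags and form $F$ as in the proof of Theorem 3.
2. Compute the economic QR factorization $F=UR_1$.
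3. Compute the economic QR factorization $A[Y\ \ W]=Q_2R_2$.
4. Solve $R_2^TX=\operatorname{diag}(I_{k-1},W^TU)$, and set $G=Q_2X$.

The output has columns in $\operatorname{range}(S_t)$ and satisfies $H_t^TG=[Y\ \ U]$, so Theorem 2 applies. The bases $Y$ and $W$ can be applied through the Householder transformations of [6]. For $m\ge n$ the cost is $O(mn^2)$, and no eigendecomposition or SVD is used.

### 4.2. Numerical values

Take two Gaussian classes of equal size, any scatter-based solution, and $h=c^{(1)}$. Then $\rho=0$ and $\delta_2-\delta_1=4$. For $r\to\infty$ and $r<N$, Theorem 6 gives the error $1/(1+e^{4\tau})+o(1)$.

By (9), if $r\sim\gamma\log n$, the limit of $\tau$ solves $\psi(1/(1+2\tau))=2/\gamma$. If $N-r\sim\gamma\log n$, it solves $\psi(1/(1-2\tau))=2/\gamma$. Table 1 lists the resulting limits; it is not a simulation. The first row also uses the proof of Corollary 7(i), and the last follows directly from (7).

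**Table 1.** *Limiting probability that 1-NN misclassifies a class centroid.*

| Additional columns | Limit of $\tau$ | Error |
|---|---|---|
| $r=o(\log n)$ | $\infty$ | 0 |
| $r\approx3.14\log n$ | $3/2$ | 0.0025 |
| $r\approx10.35\log n$ | $1/2$ | 0.119 |
| $r\approx27.73\log n$ | $1/4$ | 0.269 |
| $\min(r,N-r)\gg\log n$ | $0$ | 0.5 |
| $N-r\approx6.52\log n$ | $1/4$ | 0.269 |
| $1\le N-r=o(\log n)$ | $1/2$ | 0.119 |
| $r=N$ | not defined | 0 |

The error is not monotone in the dimension. A solution of maximal dimension classifies the centroid correctly, while one column fewer gives limiting error $1/(1+e^2)$.

For the ORL, AR, FERET, and Palmprint data in [6], the ratio $k/\sqrt{n\log n}$ is about 1.23, 1.60, 3.23, and 2.42, respectively. All four values are far above $C_*\approx0.146$, which is consistent with the small losses reported there. This comparison is only indicative. The samples are finite, the test points are not centroids, and the random columns in [6] were generated from uniform rather than Gaussian entries.

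### 4.3. Conclusions

For affinely independent data, we have determined all ULDA solutions for which the 1-NN rule equals maximum likelihood classification, and all dimensions in which they exist. In the Gaussian setting of Corollary 7, solutions of less than maximal dimension that are selected from the centroids and scatter matrices tolerate only $o(\log n)$ additional columns. This is a reason, based on classification error, to prefer the minimal solution of [6]. When more uncorrelated features are wanted, Algorithm 1 supplies as many as can be had without changing any decision.
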